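\documentclass[12pt,a4paper]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm,enumerate,float}
\usepackage{algorithm,algorithmic,hyperref}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title[Convergence of an enriched second-order method]{Convergence of an enriched second-order method for composite sparse optimization: counterexamples and a short corrected proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we examine the enriched second-order method of De los Reyes and Merino for minimizing $f(x)+\beta\norm{Cx}_1$. Their main theorem asserts convergence to a critical point under a Kurdyka--\L ojasiewicz condition. We show that it is false as stated, even for a strongly convex quadratic $f$ in two variables with the exact Hessian. We prove two corrected versions. The first keeps the update formula and imposes a condition on the steps. The second keeps the assumptions on the problem and the full conclusion, and replaces the projected search by a search along a polygonal path. Convergence and rates follow together from one short summation argument. We also correct and shorten the descent theorems for the method.
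\end{abstract}
\maketitle

\section{Introduction}

Costs of the form $f(x)+\beta\norm{Cx}_1$, with $f$ smooth and possibly nonconvex, arise when a linear image of the unknown is expected to be sparse, as in anisotropic total variation denoising or trend filtering on graphs. De los Reyes and Merino \cite{DM}, extending \cite{DLM}, proposed to minimize them with a method that avoids the proximal map of $\norm{C\cdot}_1$. It scales the minimum norm subgradient by an enriched Hessian and then projects onto a subspace determined by sign changes. Their main result \cite[Theorem 3]{DM} states that the iterates converge to a critical point whenever the cost satisfies the Kurdyka--\L ojasiewicz (KL) condition.

Methods that scale in one metric and project in another are known to be delicate. Bertsekas \cite{Bertsekas} showed that a projected Newton step need not decrease the cost. For $C=I$, the convergence proof of the orthant-wise method of Andrew and Gao \cite{AG} turned out to be flawed, and Gong and Ye \cite{GY} obtained convergence by modifying that method. Their analysis concerns a separable penalty.

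The KL analysis of descent methods was developed in \cite{AMA,AB,ABS}. The version closest to ours is due to Frankel, Garrigos and Peypouquet \cite[Section 3]{FGP}, who allow vanishing steps. The established proof, which \cite{DM} follows, has two stages. A concavity inequality first gives a recursion between consecutive step lengths, and hence convergence. The rates then require a case analysis of a nonlinear scalar recursion.

Our aim was a simpler proof of \cite[Theorem 3]{DM}. \emph{No proof at full strength is possible, because that statement is false.} The method can remain forever at a noncritical point, whatever the step sizes and the regularization parameter. It can also decrease the cost strictly at every step and converge to a noncritical point. We have not found these failures in the literature. In place of the statement we prove Theorem~\ref{t:original}, for the original update under a step condition, and Theorem~\ref{t:main}, for a modified method with no step condition. Both rest on Lemma~\ref{l:levels}. Its conclusions are of a known type, but its proof replaces both stages above by one summation over the iterations in which the cost gap is halved. No outside convergence result is used.

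Section 2 sets the problem. Section 3 describes the original method and its modification. Section 4 contains the convergence analysis with the rates, and Section 5 gives the counterexamples.

\section{Problem formulation}

Let $\beta>0$ and let $C$ be a real $n\times m$ matrix with rows $c_1,\dots,c_n$, regarded as vectors of $\reals^m$. We write $\norm{\cdot}$ for the Euclidean norm and its operator norm, and set $\sign 0=0$. The problem is
\begin{equation}\tag{\bf P}
\min_{x\in\reals^m}\ \varphi(x):=f(x)+\beta\norm{Cx}_1 .
\end{equation}
Our two numbered assumptions are those of \cite{DM}.

\begin{assumption}\label{h:f}
The function $f$ is bounded below and differentiable, $\nabla f$ is locally Lipschitz, and $\varphi$ is coercive.
\end{assumption}

\subsection{First order optimality conditions}
Let $\cA(x)=\{i:\ip{c_i}{x}=0\}$ be the active set, and let $\Xi(x)$ be the set of $\xi\in[-1,1]^n$ with $\xi_i=\sign\ip{c_i}{x}$ for $i\notin\cA(x)$. Then
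\[
\partial\varphi(x)=\nabla f(x)+\beta C^\top\Xi(x),
\]
and $x$ is \emph{critical} if $0\in\partial\varphi(x)$. The graph of $\partial\varphi$ is closed, because $\nabla f$ is continuous and $\Xi$ is bounded with closed graph.

\section{Second-order algorithm}

Sections 3.1--3.3 recall the method of \cite{DM}. Section 3.4 introduces the modification.

\subsection{Search direction and second order information}
At an iterate $x^k$, let
\[
v^k=\nabla f(x^k)+\beta C^\top\xi^k,\qquad \xi^k\in\Xi(x^k),
\]
be the element of least norm in $\partial\varphi(x^k)$. Given $\gamma_k>0$, let $D^k$ be diagonal, with $D^k_{ii}=1$ if $|\ip{c_i}{x^k}|\le1/\gamma_k$ and $D^k_{ii}=0$ otherwise. The direction $d^k$ solves
\begin{equation}\label{eq:dir}
H^kd^k=-v^k,\qquad H^k:=B^k+\beta\gamma_kC^\top D^kC,
\end{equation}
where the symmetric matrix $B^k$ models the Hessian of $f$.

\begin{assumption}\label{h:B}
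There are $\kappa,K>0$ such that $\kappa I\preceq B^k\preceq KI$ for all $k$.
\end{assumption}

If $\{\gamma_k\}$ is bounded, for instance constant, it follows that
\begin{equation}\label{eq:H}
\kappa I\preceq H^k\preceq\Lambda I,\qquad \Lambda:=K+\beta\norm{C}^2\sup_k\gamma_k .
\end{equation}
Such an upper bound is used implicitly in \cite[(41)]{DM}.

\subsection{Projection step}
For a trial point $y$, put
\[
\cS(y)=\{i:\sign\ip{c_i}{y}\ne\sign\xi^k_i\}.
\]
Let $\Pi$ be the orthogonal projection onto the span of $\{c_i:i\in\cS(y)\}$, with $\Pi=0$ if this set is empty. The projected point is $\cP y=y-\Pi y$.

\subsection{Linesearch step}
With $\widetilde\nabla\varphi(x)=\nabla f(x)+\beta C^\top\sign(Cx)$, the rule in \cite{DM} is to backtrack until
\begin{equation}\label{eq:ls}
\varphi(\cP(x^k+sd^k))\le\varphi(x^k)+\widetilde\nabla\varphi(x^k)^\top\big[\cP(x^k+sd^k)-x^k\big].
\end{equation}
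By backtracking we mean taking the first acceptable $s$ among $1,\frac12,\frac14,\dots$

\begin{algorithm}[H]
\caption{The method of \cite{DM}}\label{alg:1}
\begin{algorithmic}[1]
\FOR{$k=0,1,\dots$}
\STATE Compute $\xi^k$ and $v^k$, and solve \eqref{eq:dir}.
\STATE Choose $s_k\in(0,1]$ by a line search and set $x^{k+1}=\cP(x^k+s_kd^k)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{A polygonal search path}
We keep $H^k$ and make two changes. The least subgradient is measured in the metric $(H^k)^{-1}$, as in \cite{YVGS}. When the search meets a kink of the penalty, the direction is recomputed and no projection is made.

Fix $x=x^k$ and $H=H^k$. Write $\norm{d}_H^2=d^\top Hd$ and
\[
\ell(z)=\nabla f(x)^\top z+\beta\norm{Cz}_1 .
\]
Let $u(z)$ be the unique minimizer of $u^\top H^{-1}u$ over $\partial\ell(z)=\nabla f(x)+\beta C^\top\Xi(z)$, and put $d(z)=-H^{-1}u(z)$. As for $v^k$, this is a box-constrained quadratic problem with one unknown per active index.

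The path $z(s)$, $s\ge0$, starts at $x$ and consists of \emph{legs}. A leg starting at $z$ has velocity $d(z)$. It ends when one of the quantities $\ip{c_i}{\cdot}$ that were nonzero at $z$ reaches zero, and the next leg starts there. If this never happens, the leg lasts forever. We set $\Delta(s)=\ell(x)-\ell(z(s))$.

\begin{algorithm}[H]
\caption{Modified method, with a fixed $\sigma\in(0,1)$}\label{alg:2}
\begin{algorithmic}[1]
\FOR{$k=0,1,\dots$}
\STATE Form $H^k$ and the path $z(s)$, $0\le s\le1$, starting at $x^k$.
\STATE Find $s_k$ by backtracking until $\varphi(z(s))\le\varphi(x^k)-\sigma\Delta(s)$.
\STATE Set $x^{k+1}=z(s_k)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The path is the subgradient flow of $\ell$ in the metric $H$. Such flows are known to have finitely many legs, with strictly decreasing speeds; see \cite[Lemma 2]{STG}. We include the argument.

\begin{lemma}\label{l:path}
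Let \eqref{eq:H} hold. The path has at most $3^n$ legs, and for every $s>0$ there is $u\in\partial\ell(z(s))$ such that
\begin{equation}\label{eq:path}
\kappa\norm{z(s)-x}^2\le s\Delta(s),\qquad s\norm{u}^2\le\Lambda\Delta(s).
\end{equation}
\end{lemma}

\begin{proof}
Consider a leg starting at $z$, with $u=u(z)$ and $d=d(z)$. Minimality of $u$ gives $p^\top d\le u^\top d$ for all $p\in\partial\ell(z)$. Hence the directional derivative is
\begin{equation}\label{eq:slope}
\ell'(z;d)=u^\top d=-\norm{d}_H^2 .
\end{equation}
Along the leg $\ell$ is affine, so it coincides there with its minorant $\ell(z)+u^\top(\cdot-z)$. Thus $u$ is a subgradient of $\ell$ at every point of the leg, including its end $z'$ if there is one.

At $z'$ one term $|\ip{c_i}{\cdot}|$ has a kink in the direction $d$ and the other terms are convex, so $\ell'(z';d)>u^\top d$. By \eqref{eq:slope} at $z'$, this forces $u(z')\ne u$. Since $u\in\partial\ell(z')$, we get $\norm{d(z')}_H<\norm{d}_H$. As $d(z)$ depends only on $\sign(Cz)$, there are at most $3^n$ legs.

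By \eqref{eq:slope}, $\Delta(s)=\int_0^s\norm{\dot z(t)}_H^2\,dt$, and Cauchy--Schwarz gives the first estimate. For the second, take $u$ and $d$ from the leg in use at time $s$. The speed is nonincreasing, so $\Delta(s)\ge s\norm{d}_H^2\ge s\norm{u}^2/\Lambda$.
\end{proof}

Algorithm~\ref{alg:2} evaluates no proximal map, but it solves one quadratic problem per leg. We make no claim about its practical cost.

\section{Convergence Analysis}

We begin with a single step of Algorithm~\ref{alg:1} and drop the index $k$.

\begin{remark}\label{r:small}
For small $s>0$ the signs of $\ip{c_i}{x+sd}$ do not depend on $s$, and they equal $\xi_i$ for $i\notin\cA:=\cA(x)$. So $\cS:=\cS(x+sd)$ is a fixed subset of $\cA$, and $\cP(x+sd)=x+sd-s\Pi d$.
\end{remark}

Suppose that $Cd\ne0$, and choose an index $i^*$ with
\begin{equation}\label{eq:istar}
|\ip{c_{i^*}}{\Pi d}|\ge|\ip{c_i}{\Pi d}|\qquad\text{for all }i\notin\cS .
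\end{equation}
Write $\Pi\nabla f(x)=C^\top\nu$ and $\Pi c_{i^*}=C^\top\eta$, with $\nu,\eta\in\reals^n$ vanishing outside $\cS$. Let $\delta$ be the least nonzero value of $\ip{c_i}{d}^2$. With absolute values taken entrywise, put
\[
w=|\nu|+\beta(|\xi|+n|\eta|),\qquad
\rho=\frac12\Big(\frac{\norm{w}^2}{\delta}+1\Big),\qquad q=\norm{DCd}^2 .
\]
The next result is \cite[Theorems 1 and 2]{DM} with two amendments. There $i^*$ is a maximizer over $\cS$, and the condition $\norm{\xi}_\infty=1$, which is automatic if $Cx\ne0$, is absent. Section~\ref{s:descent} shows that neither amendment can be dropped.

\begin{theorem}\label{t:descent}
Let Assumption~\ref{h:f} hold and let $d$ solve \eqref{eq:dir}, with $Cd\neq0$. Suppose that either
\begin{enumerate}[(i)]
\item Assumption~\ref{h:B} holds, $\norm{\xi}_\infty=1$ and $\beta\gamma>\rho$; or
\item $\norm{B}\le\hat C$, $q>0$ and $\beta\gamma>\rho+\hat C\norm{d}^2/q$.
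\end{enumerate}
Then $\alpha:=d^\top Bd+(\beta\gamma-\rho)q$ is positive, and
\[
\varphi(\cP(x+sd))\le\varphi(x)-\alpha s+o(s)\qquad\text{as }s\downarrow0 .
\]
\end{theorem}

\begin{proof}
Clearly $\alpha>0$ in both cases. Case (ii) also implies $\norm{\xi}_\infty=1$. Otherwise all indices are active and $\xi$ is an interior minimizer, so $D=I$ and $Cv=0$. Multiplying \eqref{eq:dir} by the projection $e$ of $d$ onto the range of $C^\top$ would give $\beta\gamma q=-e^\top Bd\le\hat C\norm{d}^2$, contrary to (ii). Thus $\norm{w}\ge\beta$ in both cases.

Put $b=Cd$ and let $s$ be small. In passing from $x$ to $\cP(x+sd)$, the terms $|\ip{c_i}{\cdot}|$ with $i\in\cS$ stay zero. By \eqref{eq:istar}, each other term increases by at most $s(\xi_ib_i+|\eta^\top b|)$ if $i\notin\cA$, and by at most $s(|b_i|+|\eta^\top b|)$ if $i\in\cA\setminus\cS$. The function $f$ changes by $s(v^\top d-\beta\xi^\top b-\nu^\top b)+o(s)$. Since $\xi_ib_i\ge0$ on $\cA\setminus\cS$, adding up gives
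\[
\frac{\varphi(\cP(x+sd))-\varphi(x)}{s}\le v^\top d+\sum_{i\in\cS}w_i|b_i|+\beta\sum_{i\in\cA\setminus\cS}|b_i|+o(1).
\]
Every coefficient in the two sums is at most $\norm{w}\le\rho\sqrt\delta$, and $\sqrt\delta\,|b_i|\le b_i^2$. The sums therefore total at most $\rho q$. Finally, $v^\top d=-d^\top Bd-\beta\gamma q$.
\end{proof}

We turn to convergence. The proofs below do not depend on Theorem~\ref{t:descent}. We use the KL condition in the form adopted in \cite{DM}.

\begin{definition}\label{d:KL}
The cost $\varphi$ is a \emph{KL-function} if, for each level $\lambda\in\reals$ and each bounded set $E$, there are $a,\zeta>0$ and an exponent $\theta\in[0,1)$ such that
\[
\norm{p}\ge a|\varphi(x)-\lambda|^\theta\quad\text{whenever } x\in E,\ p\in\partial\varphi(x),\ 0<|\varphi(x)-\lambda|\le\zeta .
\]
\end{definition}

For a sequence with nonincreasing costs, we always take the compact set $E=\{\varphi\le\varphi(x^0)\}$ and the level $\lambda=\lim\varphi(x^k)$.

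The next lemma is a variant of results in \cite[Section 3]{FGP}. Its proof combines two familiar devices: counting the iterations needed to halve the gap, as in restart analyses such as \cite{RA}, and bounding length by time and energy through Cauchy--Schwarz.

\begin{lemma}\label{l:levels}
Let Assumption~\ref{h:f} hold and let $\varphi$ be a KL-function. Let $\{x^k\}$ be any sequence, with least norm subgradients $v^k$. Suppose that for some $M>0$ and weights $h_k\in(0,1]$,
\begin{equation}\label{eq:T}
\frac{\norm{x^{k+1}-x^k}^2}{h_k}+h_k\min\{\norm{v^k},\norm{v^{k+1}}\}^2\le M\big(\varphi(x^k)-\varphi(x^{k+1})\big)
\end{equation}
for all $k$. Put $t_k=h_0+\dots+h_k$. Then $x^k$ converges to a point $\bar x$, which is critical if $t_k\to\infty$. Moreover, for some $c>0$ and $\tau\in(0,1)$,
\begin{equation}\label{eq:rates}
\norm{x^k-\bar x}\le
\begin{cases}
c\,\tau^{t_k}&\text{if }\theta\le\frac12,\\[2pt]
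c\,t_k^{-\frac{1-\theta}{2\theta-1}}&\text{if }\theta>\frac12 .
\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:T}, the gaps $r_k=\varphi(x^k)-\lambda$ decrease to $0$, and the sequence is constant from any index with $r_k=0$. Let $\vartheta=\max\{\theta,\frac12\}$. For the integers $j\ge1$ with $2^{-j}\le\zeta$, define
\[
I_j=\{k:2^{-j-1}<r_k\le2^{-j}\},\qquad T_j=\sum_{k\in I_j}h_k .
\]
The $I_j$ are successive finite intervals, possibly empty, and they contain all but finitely many of the $k$ with $r_k>0$. Below, $c$ denotes constants independent of $j$ and $k$.

Sum \eqref{eq:T} over $I_j$. The right side telescopes to at most $M2^{-j}$. For every $k\in I_j$ except the last, Definition~\ref{d:KL} bounds both $\norm{v^k}$ and $\norm{v^{k+1}}$ below by $a2^{-\vartheta(j+1)}$. The second term on the left therefore gives
\[
T_j\le1+Ma^{-2}\,2^{2\vartheta(j+1)-j}\le c\,2^{(2\vartheta-1)j}.
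\]
The first term then gives, by Cauchy--Schwarz,
\[
\sum_{k\in I_j}\norm{x^{k+1}-x^k}\le\big(T_j\,M2^{-j}\big)^{1/2}\le c\,2^{-(1-\vartheta)j}.
\]
This is summable in $j$, so $x^k$ converges to some $\bar x$. For $k\in I_j$, sum the second bound over the intervals from $I_j$ on, and the first over those up to $I_j$:
\[
\norm{x^k-\bar x}\le c\,2^{-(1-\vartheta)j},\qquad
t_k\le\begin{cases}c\,j&\text{if }\vartheta=\frac12,\\ c\,2^{(2\vartheta-1)j}&\text{if }\vartheta>\frac12.\end{cases}
\]
Eliminating $j$ gives \eqref{eq:rates}. Finally, the left side of \eqref{eq:T} is summable over all $k$. If $t_k\to\infty$, this forces $\liminf\norm{v^k}=0$, and $\bar x$ is critical because $\partial\varphi$ has closed graph.
\end{proof}

Our first corrected statement concerns the original update.

\begin{theorem}\label{t:original}
Let Assumptions~\ref{h:f} and~\ref{h:B} hold, let $\varphi$ be a KL-function, and let $\{\gamma_k\}$ be bounded. Suppose that the iterates of Algorithm~\ref{alg:1} satisfy
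\begin{equation}\label{eq:armijo}
\varphi(x^{k+1})\le\varphi(x^k)-\mu h_k\norm{d^k}^2
\end{equation}
for a fixed $\mu>0$ and some $h_k\in[s_k,1]$. Then they converge and satisfy \eqref{eq:rates}. Their limit is critical if $\sum_kh_k=\infty$.
\end{theorem}

\begin{proof}
Let $y=x^k+s_kd^k$ and $\cS=\cS(y)$. For $i\in\cS$ we have $\ip{c_i}{x^k}\ip{c_i}{y}\le0$, hence $|\ip{c_i}{y}|\le s_k|\ip{c_i}{d^k}|$. Let $C_\cS$ be the matrix of these rows and $C_\cS^+$ its pseudoinverse. Since $\Pi=C_\cS^+C_\cS$,
\[
\norm{x^{k+1}-x^k}=\norm{s_kd^k-\Pi y}\le\big(1+\norm{C_\cS^+}\norm{C}\big)s_k\norm{d^k}\le c\,h_k\norm{d^k}.
\]
The constant is uniform because there are finitely many sets $\cS$. Also $\norm{v^k}\le\Lambda\norm{d^k}$. So \eqref{eq:T} holds with $M=(c^2+\Lambda^2)/\mu$, and Lemma~\ref{l:levels} applies.
\end{proof}

\begin{remark}
With $h_k=s_k$ and $\mu<\kappa$, condition \eqref{eq:armijo} is an Armijo test, which backtracking meets under the hypotheses of Theorem~\ref{t:descent}(i). With $h_k=1$ it is inequality \cite[(40)]{DM}, and Theorem~\ref{t:original} then gives all the conclusions of \cite[Theorems 3 and 4]{DM}. However, \cite[(40)]{DM} is obtained from \cite[(33)]{DM} by absorbing the step size into a constant, although no lower bound on the steps is available. It fails in Section~\ref{s:jam}. The rate statement \cite[Theorem 4]{DM} presupposes convergence to a local solution; without \eqref{eq:armijo} we neither prove nor refute it.
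\end{remark}

For the modified method, nothing needs to be assumed about the steps, the rank of $C$, or a threshold for $\gamma$.

\begin{theorem}[Convergence and rate]\label{t:main}
Let Assumptions~\ref{h:f} and~\ref{h:B} hold and let $\varphi$ be a KL-function. For every $x^0$ and every bounded choice of $\{\gamma_k\}$, Algorithm~\ref{alg:2} is well defined and its iterates converge to a point $\bar x$ with
\[
0\in\nabla f(\bar x)+\beta C^\top\partial\norm{\cdot}_1(C\bar x).
\]
Moreover, there are $c>0$ and $\tau\in(0,1)$ such that, for $k\ge1$:
\begin{enumerate}[(i)]
\item $\norm{x^k-\bar x}\le c\,\tau^k$ if $\theta\in[0,\frac12]$;
\item $\norm{x^k-\bar x}\le c\,k^{-\frac{1-\theta}{2\theta-1}}$ if $\theta\in(\frac12,1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The models $\ell$ built at points of $E$ share a Lipschitz constant $G$. Suppose $x^k\in E$ and $s\le1$. Then $\Delta(s)\le G\norm{z(s)-x^k}$, so \eqref{eq:path} gives $\norm{z(s)-x^k}\le G/\kappa$. Thus $E$ and all trial points lie in a fixed ball, on which $\nabla f$ has a Lipschitz constant $L>0$. By \eqref{eq:path} again,
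\[
\varphi(z(s))-\varphi(x^k)\le-\Delta(s)+\frac L2\norm{z(s)-x^k}^2\le-\Big(1-\frac{Ls}{2\kappa}\Big)\Delta(s).
\]
Hence backtracking stops with $s_k\ge\underline s:=\min\{1,(1-\sigma)\kappa/L\}$, and $x^{k+1}\in E$.

Take $u$ from Lemma~\ref{l:path} at $s=s_k$. Then $u+\nabla f(x^{k+1})-\nabla f(x^k)$ belongs to $\partial\varphi(x^{k+1})$, so
\[
\norm{x^{k+1}-x^k}^2+\norm{v^{k+1}}^2\le\Big(\frac{1+2L^2}{\kappa}+\frac{2\Lambda}{\underline s}\Big)\Delta(s_k).
\]
As $\sigma\Delta(s_k)\le\varphi(x^k)-\varphi(x^{k+1})$, this is \eqref{eq:T} with $h_k=1$. Apply Lemma~\ref{l:levels}.
\end{proof}

\begin{remark}
Both proofs verify \eqref{eq:T} one step at a time, with uniform constants. So Theorem~\ref{t:main} also covers a safeguarded form of the original method: keep a trial point of Algorithm~\ref{alg:1} if it satisfies \eqref{eq:armijo} with $h_k=1$, and otherwise take a step of Algorithm~\ref{alg:2}.
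\end{remark}

\section{Counterexamples}

In all the examples $\beta=1$, the matrix $B^k=B$ is constant and positive definite, and $f$ is convex, coercive and piecewise quadratic with Lipschitz gradient. Thus Assumptions~\ref{h:f} and~\ref{h:B} hold.

Each cost is continuous and semialgebraic. By \cite[Theorem 3.1]{BDL}, such a function satisfies $\operatorname{dist}(0,\partial\varphi(x))\ge a|\varphi(x)-\varphi(x^*)|^\theta$ near each critical point $x^*$, for some $a>0$ and $\theta\in(0,1)$. Near a noncritical point the same holds because $\partial\varphi$ has closed graph. A finite cover of $\overline E\cap\{\varphi=\lambda\}$ then shows that $\varphi$ is a KL-function. So every hypothesis of \cite[Theorem 3]{DM} is met.

\subsection{A noncritical fixed point}\label{s:stall}
Let $x^0=0$ and
\[
C=\begin{pmatrix}1&1\\2&1\\6&1\end{pmatrix},\qquad
f(x)=\tfrac12\norm{Cx}^2-10x_1-3x_2,\qquad
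B=\nabla^2f=\begin{pmatrix}41&9\\9&3\end{pmatrix}.
\]
The subgradients of $\varphi$ at $0$ are
\[
(\xi_1+2\xi_2+6\xi_3-10,\ \xi_1+\xi_2+\xi_3-3),\qquad\xi\in[-1,1]^3 .
\]
The first entry is at most $-1$, so $0$ is not critical. Equality holds only for $\xi=(1,1,1)$, where the second entry vanishes. Hence $\xi^0=(1,1,1)$ and $v^0=(-1,0)$. For any $\gamma>0$ we have $H^0=(1+\gamma)B$, and therefore
\[
d^0=\frac{(1,-3)}{14(1+\gamma)},\qquad Cd^0=\frac{(-2,-1,3)}{14(1+\gamma)} .
\]
Thus $\cS(sd^0)=\{1,2\}$ for every $s>0$. Since $c_1,c_2$ form a basis of $\reals^2$, we get $\cP(sd^0)=0$, and \eqref{eq:ls} holds with equality.

Algorithm~\ref{alg:1} therefore generates $x^k=0$ for all $k$, for every choice of $\gamma_k$ and $s_k$. \emph{This disproves} \cite[Theorem 3]{DM}, and shows that no rule for choosing these parameters can repair it.

\subsection{Strict descent to a noncritical point}\label{s:jam}
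Let $\gamma=1$, $C=(1\ \ 1)$, $x^0=(\frac12,0)$ and
\[
f(x)=2x_1+17x_2+x_2^2+\max\{0,|x_1|-2\}^2,\qquad
B=\begin{pmatrix}1&11\\11&122\end{pmatrix}.
\]
Suppose that $x^k=(t,0)$ with $t=2^{-2k-1}$. Then $\varphi(x^k)=3t$, $\xi^k=1$ and
\[
v^k=\widetilde\nabla\varphi(x^k)=(3,18),\qquad
H^k=\begin{pmatrix}2&12\\12&123\end{pmatrix},\qquad d^k=(-\tfrac32,0).
\]
For $t\le s\le1$ the projected point is $(-p,p)$, where $p=\frac34s-\frac12t\in[\frac t4,\frac34]$. Its cost is $15p+p^2$, while the right side of \eqref{eq:ls} is $15p$. These steps are rejected; they even increase the cost, since $15p>3t$. The next step, $s=t/2$, gives the point $(t/4,0)$ with $\cS=\emptyset$, and \eqref{eq:ls} holds with equality. By induction,
\[
x^k=(2^{-2k-1},0)\to0,\qquad\text{whereas}\qquad
0\notin\partial\varphi(0)=\{(2+\xi,17+\xi):|\xi|\le1\}.
\]

Here $w=1$, $\delta=\frac94$ and $\rho=\frac{13}{18}<\beta\gamma$. So the hypotheses of \cite[Theorem 1]{DM} and of Theorem~\ref{t:descent}(i) hold at every iteration, and adding them does not rescue \cite[Theorem 3]{DM}. The iterates are unchanged if the linear term in \eqref{eq:ls} is multiplied by any factor in $[0,1]$. They are also unchanged if one backtracks on \eqref{eq:armijo} with $h_k=s_k$ and $\mu\le2$, since the accepted decrease equals $2s_k\norm{d^k}^2$. Hence the condition $\sum h_k=\infty$ cannot be removed from Theorem~\ref{t:original}.

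\subsection{The amendments to the descent theorems}\label{s:descent}
First let $\gamma=1$, $C=(0\ \ 1)$, $x=0$ and
\[
f(x)=\tfrac12x^\top Bx-\tfrac15x_1-\tfrac1{20}x_2,\qquad B=\begin{pmatrix}1&-1\\-1&2\end{pmatrix}.
\]
Then $\xi=\frac1{20}$, $v=(-\frac15,0)$, $d=\frac1{10}(3,1)$, $\cS=\emptyset$ and $\rho=\frac58<\beta\gamma$. Nevertheless $\varphi(sd)=\frac7{200}s+\frac1{40}s^2>\varphi(0)$ for every $s>0$. So Theorem~\ref{t:descent}(i) fails without $\norm{\xi}_\infty=1$.

Next let $\gamma=49$, and let $C$ have the rows $(1,1,0)$, $(2,1,0)$, $(6,1,0)$ and $(-709,-3,1)$. Take
\[
f(x)=\tfrac12\sum_{i=1}^3\ip{c_i}{x}^2+\tfrac12(x_3-1001)^2,\qquad B=\nabla^2f .
\]
At $x=(0,0,1000)$, the computation of Section~\ref{s:stall} gives
\[
\xi=(1,1,1,1),\quad v=(-700,0,0),\quad d=(1,-3,0),\quad Cd=(-2,-1,3,-700).
\]
For $0<s\le1$ we have $\cS=\{1,2\}$ and $\cP(x+sd)=x$, so there is no descent. Choosing $i^*$ as a maximizer over $\cS$ gives $i^*=1$, $\nu=0$, $w=(5,1,1,1)$, $\delta=1$ and $\rho=\frac{29}2$. With $\hat C=44$, $q=14$ and $\norm{d}^2=10$, we find $\rho+\hat C\norm{d}^2/q<46<\beta\gamma$. So both cases of Theorem~\ref{t:descent} fail if \eqref{eq:istar} is replaced by the choice printed in \cite{DM}.

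\end{document}
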